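# A Separation Criterion for Inclusion in Maximal Arid Graph Models under a Common Causal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural equation model with latent confounders can impose Verma constraints: independences that appear after some variables have been marginalized and others fixed. Comparing two models requires deciding whether a constraint derived from one graph holds in the other, where the same operations need not have a causal meaning. We give a sound and complete graphical criterion for this question. It applies to every acyclic directed mixed graph, and to every sequence of operations whose fixing steps use one causal order of that graph. Consequently, inclusion of such a graph's model in the model of a maximal arid graph is decidable in deterministic polynomial time whenever the two graphs have a common causal order. Under these assumptions, inclusion also does not depend on the underlying field. We show that this independence fails for arid graphs that are not maximal.

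**Keywords:** Structural Equation Model; Maximal Arid Graph; Verma Constraint; Model Inclusion.

## 1. Introduction

Two directed acyclic graphs (DAGs) are easy to compare as statistical models. We list the conditional independences that define one, and check each in the other by d-separation. This works because d-separation decides every independence statement, whichever graph suggested it. With m-separation, the same method applies to maximal ancestral graphs (Richardson and Spirtes, 2002).

Latent confounders also create other equality constraints (Verma and Pearl, 1991). Many are found by alternately summing out variables and dividing out conditional densities (Tian and Pearl, 2002). These operations lead to the nested Markov model (Richardson et al., 2023), whose Gaussian members form the linear model of a maximal arid graph (MArG; Shpitser et al., 2018).

That theory describes operations which the graph itself justifies. It does not say what happens when operations justified by a graph $H$ are applied to a distribution from another graph $G$. Yet this is what we need to know to compare $G$ with $H$, or to predict the outcome of testing a candidate graph during causal discovery. Van Ommen and Drton (2022) asked for a separation criterion for a broad class of algebraic constraints.

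In its absence, models have been compared algebraically. Van Ommen (2024) gave a randomized test for inclusion in a bow-free model, using arithmetic in a finite field. Van Ommen and Roelfsema (2026) extended this test and used it to study the partial order of models on four and five nodes. They found that Meek's conjecture fails for MArGs, so inclusions in this class cannot be explained by equivalences and single edge additions.

In Section 3, we give a graphical criterion that decides a Verma constraint in $G$, whether or not $G$ justifies the operations. The assumption is that the conditional densities are taken along a causal order of $G$, as happens when variables are ordered in time. In Section 4, we use it to characterize inclusion in a MArG model for graphs with a common causal order, and show what changes without maximality. We do not settle the case where the orders conflict.

The closest earlier criteria are trek separation (Sullivant et al., 2010), which decides the vanishing of minors, and restricted trek separation (Drton et al., 2020), which explains the vanishing of certain nested determinants. Freni et al. (2026) address the related problem of checking a proposed identification formula, by evaluating it at sampled parameters.

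## 2. Preliminaries

### 2.1. Graph Classes

An *acyclic directed mixed graph (ADMG)* on $V=[n]=\{1,\dots,n\}$ has directed and bidirected edges and no directed cycles. Nodes joined by a bidirected edge are *siblings*. A pair carrying both kinds of edge is a *bow*.

An ADMG is *ordered* if $v\to w$ implies $v<w$. Two ADMGs have a *common causal order* if the union of their directed edges is acyclic. We then number the nodes so that both are ordered.

Say that a set $C$ *binds* a subset $S$ if, in the subgraph induced on $C$, all nodes are connected by bidirected paths and every node outside $S$ has a directed path to $S$. An ADMG is *arid* if no single node is bound by a larger set. An arid graph is *maximal* if no set binds a nonadjacent pair. These are the definitions of Shpitser et al. (2018), restated without reachable closures. Arid graphs have no bows.

### 2.2. Algebraic Models

The linear model of $G$ is given by
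$$X_v=\sum_{p\to v}\lambda_{pv}X_p+\epsilon_v .$$
The errors have a positive definite covariance matrix $\Omega=(\omega_{vw})$, and parameters of absent edges are zero. The model $\mathcal M(G)$ consists of the resulting covariance matrices
$$\Sigma=\phi(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$
The *algebraic model* $\overline{\mathcal M}(G)$ consists of the matrices satisfying all polynomial equations that hold on $\mathcal M(G)$.

If $G$ has no bows, each parameter moves a different entry of $\Sigma$ to first order at $(\Lambda,\Omega)=(0,I)$. Thus $\phi$ is an immersion at that point (Nowzohour et al., 2017).

We regard the $X_v$ as a basis of a vector space with bilinear form $\langle X_v,X_w\rangle=\sigma_{vw}$. Given a field $\mathbb F$, we may also treat the parameters of $G$ as indeterminates. This gives its *generic covariance matrix*, over the rational function field $K=\mathbb F(\Lambda,\Omega)$. We say that $G$ is *included in $H$ over $\mathbb F$* if this matrix equals $\phi(\Lambda',\Omega')$ for some $\Lambda',\Omega'$ over $K$ with the zeroes required by $H$.

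### 2.3. Schedules and Their Constraints

A *schedule* is a chain
$$V=R_0\supsetneq R_1\supsetneq\dots\supsetneq R_N\ni n$$
in which each *block* $R_j\setminus R_{j+1}$ is labelled *marginalized* or *fixed*. Write $h(v)$ for the largest $j$ with $v\in R_j$. Write $P_j$ for the union of $R_j$ and all fixed blocks. Thus $P_j$ contains the nodes that have not been marginalized by stage $j$.

Let $q_0$ be the density of $N(0,\Sigma)$. For a marginalized block, obtain $q_{j+1}$ by integrating the block out of $q_j$. For a fixed block, put
$$q_{j+1}=q_j\Big/\prod_{v\in R_j\setminus R_{j+1}}q_j\bigl(x_v\mid x_{R_j\cap[v-1]}\bigr).$$
Variables already fixed remain as parameters. Each $q_j$ is a product, over $v\in R_j$, of Gaussian regressions of $x_v$ on the earlier variables in $P_j$. Their coefficients are rational functions of $\Sigma$, defined for all positive definite $\Sigma$.

For $s\in P_N\setminus\{n\}$, let $b_s(\Sigma)$ be the coefficient of $x_s$ in the regression of $x_n$ in $q_N$. We study the constraint
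$$b_s(\Sigma)=0 .$$

Taking the response to be the last node loses no generality. To regress another $t\in R_N$ on all remaining variables, append a new last node whose only edge comes from $t$, and marginalize $t$ at the end. The new node's regression coefficients are proportional to those wanted. In particular, all conditional independences are covered.

A schedule is *valid* for an ordered graph $H$ if, for each $j$:

- a marginalized block $R_j\setminus R_{j+1}$ has no directed edge into $R_{j+1}$;
- a fixed block $R_j\setminus R_{j+1}$ has no bidirected edge to $R_{j+1}$.

These are the steps of Tian and Pearl (2002). Our criterion does not require validity.

## 3. Algorithm for Deciding a Constraint

Algorithm 1 keeps one graph for each stage of the schedule, and eliminates nodes from all these graphs together. It adapts vertex elimination with fill-in (Rose et al., 1976) and latent projection (Verma and Pearl, 1991).

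---

**Algorithm 1:** Decide whether a schedule's constraint holds in a model.

**Input:** An ordered ADMG $G$, a schedule, and $s\in P_N\setminus\{n\}$.

1. Let $G_0,\dots,G_N$ be copies of $G$. Mark $s$ and its children.
2. For $w=1,\dots,n-1$:
   - (a) For each $j$, let $S_j$ be the children of $w$ if $w\notin P_j$, and the siblings of $w$ in $G_{\min(j,h(w))}$ otherwise.
   - (b) In each $G_j$, join every $u\in S_j$ by a bidirected edge to every other node that is in $S_j$ or is a sibling of $w$ in $G_j$.
   - (c) If $w$ is marked, mark all nodes of $S_N$.
   - (d) Delete $w$ from every $G_j$.
3. Return `true` if $n$ is unmarked, and `false` otherwise.

---

**Theorem 1.** *Let $G$ be any ordered ADMG, possibly with bows. For every schedule and every $s\in P_N\setminus\{n\}$, Algorithm 1 returns* `true` *if and only if $b_s$ vanishes on $\mathcal M(G)$. Otherwise, $b_s\ne0$ for almost all parameter values. The running time is $O(n^4)$.*

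A bidirected edge of $G_j$ can be read as a walk, through eliminated nodes, that is open at stage $j$. As in m-separation, walks can be joined at a noncollider that has been marginalized, or at a collider that has not. The new rule concerns a fixed collider. One of the two walks must have been open when the collider was fixed. The other may be open either then or at stage $j$.

For example, let $G$ have edges $1\leftrightarrow2$, $2\leftrightarrow3$ and $2\leftrightarrow4$. Fix $\{1,3\}$, then marginalize $\{2\}$, and take $s=1$. This gives the Verma constraint of the graph with edges $1\to2\to3\to4$, $1\to3$ and $2\leftrightarrow4$. The schedule is not valid for $G$. Nevertheless, only nodes 1 and 2 are marked, so the constraint holds. If we add $2\to3$ to $G$, node 3 is marked too. It passes the mark to node 4 through the new edge $3\leftrightarrow4$ of $G_0$, and the constraint fails.

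The running time follows from $N<n$. The rest of this section proves correctness, by expressing $b_s$ through a recursion and then ruling out cancellations in that recursion.

### 3.1. Residual Maps

A symmetric bilinear form is *anisotropic* if $\langle a,a\rangle\ne0$ for every $a\ne0$. Positive definite forms are anisotropic. The following standard argument for generic forms lets us work over every field.

**Lemma 2.** *The generic covariance matrix of an ADMG is anisotropic over $K$.*

**Proof.** Write $a=\sum_v a_v\epsilon_v\ne0$ and clear denominators. Order monomials in $\omega_{11},\dots,\omega_{nn}$ lexicographically, treating the other parameters as coefficients. The nonzero polynomials $\omega_{vv}a_v^2$ have distinct leading monomials, since in each the only odd exponent is that of $\omega_{vv}$. The largest of these exceeds the leading monomial of every product $a_ua_v$. It therefore survives in $\langle a,a\rangle$. ∎

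Fix an anisotropic form. Define linear maps $\Pi_j^k$, for $0\le j\le N$ and $0\le k<n$, starting from $\Pi_j^0=\mathrm{id}$. If $w\notin P_j$, put $\Pi_j^w=\Pi_j^{w-1}$. Otherwise let $i=\min(j,h(w))$ and put
$$
\Pi_j^w y=\Pi_j^{w-1}\bigl(y-\beta_i(y)X_w\bigr),\qquad
\beta_i(y)=\frac{\langle\Pi_i^{w-1}y,\Pi_i^{w-1}X_w\rangle}{\langle\Pi_i^{w-1}X_w,\Pi_i^{w-1}X_w\rangle}. \tag{1}
$$

**Lemma 3.** *These maps are well defined and have the following properties.*

*(a) The vector $y-\Pi_j^k y$ is a linear combination of the $X_p$ with $p\in P_j\cap[k]$, and $\Pi_j^k$ sends those $X_p$ to zero.*

*(b) If $i\le j$, then $\langle\Pi_i^k y,\Pi_j^k z\rangle=\langle\Pi_i^k y,\Pi_i^k z\rangle$.*

**Proof.** We use induction, passing from $w-1$ to $w$. By (a), $\Pi_i^{w-1}X_w\ne0$, so the denominator in (1) is nonzero. The first part of (a) follows from (1). For the second, $\beta_i(X_w)=1$, while $\beta_i(X_p)=0$ for earlier $p\in P_j\subseteq P_i$.

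For (b), there are three cases.

- If $w\notin P_i$, neither map changes.
- If $w\in P_i\setminus R_i$, then $w$ is fixed and both maps use $\beta_{h(w)}$. Apply the induction hypothesis to the modified vectors.
- If $w\in R_i$, put $y'=y-\beta_i(y)X_w$. Then $\Pi_i^{w-1}y'$ is orthogonal to $\Pi_i^{w-1}X_w$. For every $j\ge i$, we have $\Pi_j^wz=\Pi_j^{w-1}(z-cX_w)$ for some scalar $c$. By induction, $\langle\Pi_i^wy,\Pi_j^wz\rangle=\langle\Pi_i^{w-1}y',\Pi_i^{w-1}z\rangle$, which does not depend on $j$. ∎

**Lemma 4.** *Suppose the schedule is valid for an ordered graph $H$, and the form has a representation by $H$ with errors $e_v$. Then $\Pi_N^{n-1}X_n$ is the residual of $e_n$ after orthogonal projection onto the span of $\{e_v:v\in R_N\setminus\{n\}\}$.*

**Proof.** We show by induction on $k$ that, for $v\in R_j$ with $v>k$, the vector $\Pi_j^ke_v$ is the residual of $e_v$ on the errors in $R_j\cap[k]$.

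By validity, the parents in $H$ of any $v\in R_j$ lie in $P_j$. Lemma 3(a) therefore gives
$$\Pi_j^{v-1}X_v=\Pi_j^{v-1}e_v\qquad(v\in R_j). \tag{2}$$

Let $w=k+1$ and $v\in R_j$ with $v>w$. If $w\notin P_j$, nothing changes. If $w\in R_j$, then (1) is a Gram–Schmidt step, by (2).

Otherwise $w$ lies in a fixed block $R_i\setminus R_{i+1}$ with $i<j$, and $v\in R_{i+1}$. The errors in this block are orthogonal to those in $R_{i+1}$. Hence the residuals of $e_w$ and $e_v$ on the errors in $R_i\cap[k]$ are orthogonal too. Thus $\beta_i(e_v)=0$, and again nothing changes.

Finally, apply (2) with $v=n$ and $j=N$. ∎

We can now connect these maps to the constraint. For every positive definite $\Sigma$,
$$\Pi_N^{n-1}X_n=X_n-\sum_{s\in P_N\setminus\{n\}}b_s(\Sigma)X_s. \tag{3}$$

To see this, first suppose that $\Sigma\in\mathcal M(H)$ and the schedule is valid for $H$. By induction, $q_j$ is the density of $(e_v)_{v\in R_j}$, evaluated at $e_v=x_v-\sum_p\lambda'_{pv}x_p$. Indeed, integrating out nodes with no children in the remainder integrates out their errors, by a change of variables with unit Jacobian. The same argument shows that the successive conditionals of $q_j$ are those of the errors. For a fixed block, these multiply to the density of that block's errors, which are independent of the rest. So (3) follows from Lemma 4.

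Now choose $H$ as follows. For each pair $u,v$ with $h(u)\le h(v)$, draw $u\leftrightarrow v$ if $u$ is in a marginalized block. Otherwise draw a directed edge from the smaller node to the larger. The schedule is valid for this graph, which has exactly one edge per pair. Its model therefore contains a neighbourhood of $I$. Both sides of (3) are rational in $\Sigma$, so (3) holds for all positive definite $\Sigma$.

For other anisotropic forms, we take (3) as the definition of $b_s$.

### 3.2. Ruling Out Cancellations

Use the generic covariance matrix of $G$ over any field. After $k$ rounds of the algorithm, define for $u,v>k$
$$
Z_v=\epsilon_v+\sum_{p\le k}\lambda_{pv}X_p,\qquad
Y_v^j=\Pi_j^kZ_v,\qquad
\gamma_{uv}^j=\langle Y_u^j,Y_v^j\rangle .
$$
Let $\ell_v$ be the coefficient of $X_s$ in $Z_v-Y_v^N$.

Put $w=k+1$. Since $G$ is ordered, $Z_w=X_w$. By (1) and Lemma 3(a), round $w$ replaces $Y_v^j$, for $v>w$, by
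$$
Y_v^j+c_v^jY_w^j,\qquad
c_v^j=\begin{cases}
\lambda_{wv},&w\notin P_j,\\
-\gamma_{wv}^i/\gamma_{ww}^i,&w\in P_j,\ i=\min(j,h(w)).
\end{cases} \tag{4}
$$
The new value of $Z_v-Y_v^N$ is
$$(Z_v-Y_v^N)+c_v^N(Z_w-Y_w^N)+(\lambda_{wv}-c_v^N)X_w.$$
So all $\ell_v$ are zero before round $s$, and their subsequent updates are
$$
\ell_v\leftarrow\lambda_{sv}-c_v^N\quad(w=s),\qquad
\ell_v\leftarrow\ell_v+c_v^N\ell_w\quad(w>s). \tag{5}
$$

Let $K_k$ be the subfield of $K$ generated over $\mathbb F$ by the parameters with at least one index in $[k]$. Induction using (4) and (5) shows that $Y_v^j-\epsilon_v$ is a $K_k$-linear combination of $\epsilon_1,\dots,\epsilon_k$, and that
$$\gamma_{uv}^j\in\omega_{uv}+K_k,\qquad \ell_v\in K_k. \tag{6}$$
In particular, none of these quantities involves a parameter $\lambda_{wv}$, and only the $\gamma_{ww}^j$ involve $\omega_{ww}$.

For distinct $u,v>w$, dropping the superscript $j$, the new value of $\gamma_{uv}$ is
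$$\gamma_{uv}+c_u\gamma_{wv}+c_v\gamma_{uw}+c_uc_v\gamma_{ww}. \tag{7}$$
The regression coefficients in (4) are not free parameters. The next lemma shows that they produce the same zeroes in (7) as free parameters would.

**Lemma 5.** *The sum (7) is zero in $K$ only if each of its four terms is zero.*

**Proof.** If $w\notin P_j$, the nonzero terms involve distinct monomials in $\lambda_{wu}$ and $\lambda_{wv}$. They cannot cancel, by (6).

Suppose $w\in P_j$. With $i$ as in (4), put
$$D=\gamma_{ww}^i,\qquad a_u=\gamma_{wu}^i,\qquad a_v=\gamma_{wv}^i,\qquad \eta=\gamma_{ww}^j-D.$$
Then (7) equals
$$
\gamma_{uv}^j+\frac{a_ua_v-a_u\gamma_{wv}^j-a_v\gamma_{uw}^j}{D}+\frac{a_ua_v\eta}{D^2}.
$$
By (6), $D\in\omega_{ww}+K_k$, and no other quantity in this expression involves $\omega_{ww}$. If the expression vanishes, it follows that
$$
\gamma_{uv}^j=0,\qquad a_ua_v=a_u\gamma_{wv}^j+a_v\gamma_{uw}^j,\qquad a_ua_v\eta=0. \tag{8}
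$$

Assume $a_ua_v\ne0$, so that $\eta=0$. Lemma 3(b) gives
$$\eta=\langle Y_w^j-Y_w^i,\;Y_w^j-Y_w^i\rangle .$$
Hence $Y_w^j=Y_w^i$ by Lemma 2. Applying Lemma 3(b) again, we find $\gamma_{wv}^j=\langle Y_w^i,Y_v^j\rangle=a_v$, and similarly $\gamma_{uw}^j=a_u$. The middle equation of (8) becomes $a_ua_v=2a_ua_v$, a contradiction in every characteristic.

So one factor vanishes, say $a_u=0$. Then (8) gives $a_v\gamma_{uw}^j=0$, and all four terms vanish. ∎

**Proof of Theorem 1.** We claim that after each round, distinct remaining nodes $u,v$ are siblings in $G_j$ exactly when $\gamma_{uv}^j\ne0$. This holds initially, when $\gamma_{uv}^j=\omega_{uv}$. If it holds before round $w$, then $S_j=\{v:c_v^j\ne0\}$. Since $\gamma_{ww}^j\ne0$, Lemma 5 shows that step 2(b) preserves the claim.

Next, from round $s$ onwards, a remaining node $v$ is marked exactly when $\ell_v\ne0$. In round $s$, the coefficient $c_v^N$ does not involve $\lambda_{sv}$, because $s\in P_N$. So (5) is nonzero exactly for the children of $s$ and the nodes of $S_N$.

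In a later round, a nonzero $c_v^N$ depends on $\lambda_{wv}$ or on $\omega_{ww}$, and so lies outside $K_k$. Both $\ell_v$ and $\ell_w$ lie in $K_k$. The two terms of the update therefore cannot cancel, which agrees with step 2(c).

After the last round, $Z_n=X_n$ and $\ell_n=b_s$ by (3). Thus, over every field, the algorithm returns `true` exactly when $b_s$ is the zero rational function of the parameters. Over $\mathbb R$, a nonzero rational function vanishes only on a null set. ∎

## 4. Results on the Partial Order

### 4.1. Inclusion in a Maximal Arid Model

Let $H$ be an ordered MArG, and let $s<t$ be nonadjacent in $H$. We construct a schedule on $[t]$ for this pair. Start with $R=[t]$, and repeat the following until $R=\{t\}$, always working in the subgraph of $H$ induced on $R$.

- If $R$ is not connected by bidirected paths, fix all nodes outside the bidirected component of $t$.
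- Otherwise, marginalize all nodes outside $\{s,t\}$ that have no directed path to $\{s,t\}\cap R$.

Each step removes a node. If it did not, $R$ would bind $\{s,t\}$, contradicting maximality, or would bind $\{t\}$, contradicting aridity. The schedule is valid for the subgraph of $H$ on $[t]$. The node $s$ is never marginalized, so it is eventually fixed. Write $f_{st}(\Sigma)$ for the resulting coefficient $b_s$.

**Theorem 6.** *Let $G$ be an ADMG and $H$ a MArG on the same $n$ nodes, numbered in a common causal order. For any field $\mathbb F$, the following are equivalent.*

1. *$\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(H)$.*
2. *$\mathcal M(G)\subseteq\mathcal M(H)$.*
3. *$G$ is included in $H$ over $\mathbb F$.*
4. *For every pair $s<t$ nonadjacent in $H$, Algorithm 1 returns* `true` *for the subgraph of $G$ on $[t]$, the schedule above, and $s$.*

*In particular, these conditions can be decided deterministically in time $O(n^6)$.*

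The equivalence of 1 and 2 reflects the known fact that MArG models are defined by equalities among positive definite matrices (Shpitser et al., 2018). Comparing models near the identity, as we do below, follows Van Ommen and Drton (2022) and Van Ommen (2024).

**Proof.** Clearly 2 implies 1.

*Each of 1 and 3 implies 4.* Suppose an anisotropic matrix has a representation by $H$. By Lemma 4, the schedule for $s,t$ produces the residual $e_t$. Since $s$ is not a parent of $t$, we have $f_{st}=0$. Under 3, this applies directly to the generic covariance matrix of $G$. Under 1, the numerator of $f_{st}$ vanishes on $\mathcal M(H)$, and hence on $\mathcal M(G)$. In both cases Section 3.2 gives 4, since the covariances on $[t]$ depend only on the subgraph on $[t]$.

*4 implies 1.* Write $\Sigma=I+\Delta$. For $v>w$, the coefficient $\beta_i(X_v)$ in (1) is $\sigma_{wv}+O(\|\Delta\|^2)$. Hence
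$$f_{st}(\Sigma)=\sigma_{st}+O(\|\Delta\|^2).$$
Near $I$, the common zero set of the $f_{st}$ is therefore a manifold, whose dimension is $n$ plus the number of edges of $H$. The parametrization of $H$ is an immersion into this manifold from a space of the same dimension. So its image contains a neighbourhood of $I$ in the manifold.

By Theorem 1, every $f_{st}$ vanishes on $\mathcal M(G)$. All parameters of $G$ sufficiently close to $(0,I)$ thus give matrices in $\mathcal M(H)$. Any polynomial vanishing on $\mathcal M(H)$ then vanishes on an open set of parameters of $G$, and so on all of $\mathcal M(G)$.

*1 implies 2 and 3.* For each $t$, construct a schedule as above, with $\{t\}$ in place of $\{s,t\}$. Call its final residual $r_t(\Sigma)$. On $\mathcal M(H)$ we have $r_t=e_t$ by Lemma 4. Thus two families of rational identities hold there:

- $X_t-r_t$ is a linear combination of the parents of $t$ in $H$;
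- $\langle r_u,r_v\rangle=0$ for distinct $u,v$ that are not siblings in $H$.

Their denominators do not vanish on positive definite matrices. By 1, the identities hold at every $\Sigma\in\mathcal M(G)$, where they provide a representation by $H$. This proves 2.

Finally, every denominator in (1) equals 1 at $\Sigma=I$. So, in the parameters of $G$, all quantities in these identities are quotients of integer polynomials whose denominators equal 1 at $(0,I)$. The identities remain meaningful and true over $\mathbb F$, which proves 3.

Condition 4 uses at most $\binom n2$ runs of Algorithm 1, giving the time bound. ∎

If $G$ has only bidirected edges, the order assumption always holds, so $G$ can be tested against every MArG. If both graphs are MArGs with a common causal order, two applications decide their relative position in the partial order.

### 4.2. Arid Graphs That Are Not Maximal

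The criterion only records whether connections exist. Without maximality, the number of connections can matter as well.

**Proposition 7.** *For each $d\ge1$, there are a bidirected path $G^{(d)}$ and an arid graph $H^{(d)}$ on $4d+3$ nodes such that $\overline{\mathcal M}(G^{(d)})\not\subseteq\overline{\mathcal M}(H^{(d)})$, while $G^{(d)}$ is included in $H^{(d)}$ over $\mathbb F$ exactly when $d=0$ in $\mathbb F$.*

**Proof.** Let $G^{(d)}$ be the bidirected path through
$$s,\ m_0,\ u_1,w_1,v_1,m_1,\ \dots,\ u_d,w_d,v_d,m_d,\ t,$$
and put $u_{d+1}=t$. Order its interior nodes by taking $m_0$ first, followed by $m_i,u_i,v_i,w_i$ for $i=1,\dots,d$.

In $H^{(d)}$, the interior nodes form a complete DAG in this order. The parents of $s$ are all $v_i,w_i$, and the parents of $t$ are all $u_i,w_i$. Each of $s,t$ is a sibling of every interior node that is not its parent. The nodes $s,t$ are nonadjacent.

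This graph is arid. Every bidirected edge meets $s$ or $t$, and both are childless. A larger set binding a single node would therefore consist of $s$ or $t$ together with some of its siblings, none of which is its parent.

In any representation by $H^{(d)}$, the interior errors $e_x$ are the Gram–Schmidt residuals of the $X_x$. Define maps $A,B,C$, starting from the identity and passing through the interior nodes in order. At node $x$, the update of a map $T$ is
$$Ty\leftarrow T\left(y-\frac{\langle y,e_x\rangle}{\langle e_x,e_x\rangle}X_x\right).$$
Update $A$ at parents of $s$, update $B$ at parents of $t$, and update $C$ at every node. Thus $C$ takes the ordinary residual on the nodes processed so far.

The errors of $s$ and $t$ must be orthogonal to those of their respective parents. These triangular systems force $e_s=AX_s$ and $e_t=BX_t$ for the final maps. So a representation exists exactly when $\langle AX_s,BX_t\rangle=0$.

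Use the generic covariance matrix of $G^{(d)}$. Let $A_i,B_i,C_i$ be the maps after $w_i$, or after $m_0$ when $i=0$. We show that
$$
g_i:=\langle C_iX_s,C_iX_{u_{i+1}}\rangle\ne0,\qquad
\langle A_iX_s,B_iX_{u_{i+1}}\rangle=-i\,g_i. \tag{9}
$$
For $i=0$, this holds because $\sigma_{su_1}=0$ and $g_0=-\sigma_{sm_0}\sigma_{m_0u_1}/\sigma_{m_0m_0}$.

For the induction step, omit the index $i$ from nodes and write $z=u_{i+1}$. Put
$$\mu=\sigma_{uw}/\langle e_u,e_u\rangle,\qquad \nu=\sigma_{vw}/\langle e_v,e_v\rangle .$$
The path structure gives $e_u=C_{i-1}X_u$, $e_v=X_v-(\sigma_{vm}/\sigma_{mm})X_m$ and $e_w=X_w-\mu e_u-\nu e_v$. Just before the update at $w$,
$$AX_s=A_{i-1}X_s,\quad BX_z=X_z,\quad AX_w=X_w-\nu X_v,\quad BX_w=X_w-\mu B_{i-1}X_u .$$
The following three quantities are nonzero:
$$
D=\langle e_w,e_w\rangle,\qquad
\alpha=\langle X_s,e_w\rangle=-\mu g_{i-1},\qquad
\alpha'=\langle X_z,e_w\rangle=\nu\sigma_{vm}\sigma_{mz}/\sigma_{mm}.
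$$
Direct substitution and the induction hypothesis give
$$
\langle AX_w,BX_w\rangle=\sigma_{ww}-\mu\sigma_{uw}-\nu\sigma_{vw}=D,\qquad
\langle AX_s,BX_w\rangle=-(i-1)\alpha .
$$
The products $\langle AX_s,X_z\rangle$, $\langle AX_w,X_z\rangle$ and $\langle CX_s,CX_z\rangle$ are zero. Updating at $w$ therefore yields
$$g_i=-\alpha\alpha'/D,\qquad \langle A_iX_s,B_iX_z\rangle=i\alpha\alpha'/D,$$
which proves (9).

The constraint of $H^{(d)}$ thus evaluates to $-d\,g_d$. This vanishes exactly when $d=0$ in $\mathbb F$, and in particular does not vanish over $\mathbb R$. ∎

## 5. Discussion and Conclusion

We gave a complete graphical criterion for constraints obtained by marginalizing and fixing along a causal order of a linear model. For graphs with a common causal order, it characterizes inclusion in a MArG model and replaces the randomized test by a deterministic one. Proposition 7 shows that, for general arid graphs, no single criterion can be correct over all fields.

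Two cases remain open. The first is a graphical criterion over the reals for arid graphs that are not maximal. The second is inclusion in a MArG model when the causal orders conflict. In that case (6) fails, because the variance of a later node can enter earlier regressions. A natural question is whether every inclusion between MArG models factors into a chain of inclusions, each between two ADMGs with a common causal order. If so, this would provide a substitute for Meek's conjecture in a class where the original statement is false.
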